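\documentclass[twocolumn,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Near-Optimal Noise Thresholds for Clifford-Defined Learning Tasks on Lattices and Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shallow Clifford circuit with classical controls defines a classification task, in which a label is correct if the circuit can output it. We determine how much depolarizing noise the best such tasks tolerate before quantum circuits lose their advantage over classical networks in which each output depends on at most $L$ input bits. If the defining circuit lies on a $D$-dimensional lattice, the threshold is $L^{-1/D}$ up to a factor $O(\log^2L)$. If it lies on a binary tree, the threshold is $\Theta(1/\log L)$. Above the threshold, a randomized classical network is at least as accurate as \textit{every} noisy quantum circuit on \textit{every} input. On these architectures, constant noise therefore leaves no advantage over networks of sufficiently large constant depth, whereas earlier work excluded only a super-polynomial one. Below the threshold, we construct $n$-qubit tasks with uniformly random inputs on which the noisy circuit, without error correction, exceeds the success probability of every such network by a factor $\exp(\Omega(n/(L\log L)))$. The same thresholds hold for the Kullback-Leibler loss.
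\end{abstract}
\maketitle

Unconditional advantages are rare in quantum machine learning~\cite{Biamonte}, and it is important to know which of them survive the noise of near-term hardware~\cite{Preskill}. Zhang, Gong, Li, and Deng~\cite{Zhang} posed this question for classification tasks whose correct labels are the possible outputs of a constant-depth (shallow) quantum circuit. They gave a two-dimensional task $R^*$ on which neural networks of bounded connectivity, with depth a small multiple of $\epsilon\log n$, succeed with probability at most $\exp(-\Omega(n^{1-\epsilon}))$. Their separation holds at noise rates $O(n^{-\epsilon})$ and is lost at rates $\Omega(1/\sqrt{\log n})$, which leaves an exponentially wide window. They also proved that at a constant noise rate $p$, every task defined by a shallow Clifford circuit satisfies
\begin{equation}\label{eq:old}
P_{\rm noisy}\le P_{\rm guess}^{\,-\log_2(1-2p/3)},
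\end{equation}
where $P_{\rm guess}$ is the success probability of random guessing. The exponent is of order $p$, so this bound still allows a polynomial advantage of high degree. Here we show that on lattices and binary trees no advantage remains, and we locate the noise threshold up to logarithmic factors (Table~\ref{tab}).

\begin{table}[b]
\caption{Noise regimes for tasks defined by shallow Clifford circuits, against classical networks of light cone $L$. Constant factors are omitted.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{lcc}
Architecture & Some task has a & No task has any\\
 & separation below & advantage above\\
\hline
Line & $1/(L\log L)$ & $1/L$\\
Plane & $1/(\sqrt L\log^{3/2}L)$ & $1/\sqrt L$\\
$\ZZ^D$ & $L^{-1/D}(\log L)^{1/D-2}$ & $L^{-1/D}$\\
Binary tree & $1/\log L$ & $1/\log L$
\end{tabular}
\end{ruledtabular}
\end{table}

Separations between shallow circuits began with Bravyi, Gosset, and K\"onig~\cite{BGK} and were later amplified to exponentially small classical success probabilities~\cite{LeGall,Coudron,Watts}. They can be made to tolerate constant noise, even in two dimensions, by building a decoder into the task~\cite{BGKT,CCK,CKP}. The correct labels are then no longer just the outputs of a Clifford circuit. In the other direction, K\"onig and Tomamichel~\cite{KT} simulate noisy one-dimensional circuits with arbitrary gates by shallow classical circuits. Their guarantee is additive, so it does not compare exponentially small success probabilities. The lower bounds closest to ours are those of de Oliveira and Hsieh~\cite{OH} and of Caha and Coiteux-Roy~\cite{CC}, who show that low-degree polynomials cannot reproduce the outcomes of a ring of teleportations. Our construction takes the ring game of Ref.~\cite{OH}, together with its rank bound, as a building block.

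In this paper, we prove two nearly matching results. The first is a construction in which the input \textit{steers} a teleportation loop through a much larger circuit. Only noise near the loop matters, but a classical network must fix its wiring before it knows where the loop will run. The second is a classical simulation that cuts a Clifford circuit into blocks of diameter $O(1/p)$, and that damages every parity constraint less than readout noise does. Together they identify the threshold, up to logarithms, as the inverse radius of a ball with $L$ sites.

\textit{Notations.---}We follow the setting of Ref.~\cite{Zhang}. A task is a relation $R$ that assigns to each sample $\x$ a set $A(\x)\subseteq\{0,1\}^m$ of correct labels. The loss $\LL_P$ of a model is the probability that its output lies outside $A(\x)$ for a uniformly random bit string $\x$.

An \textit{architecture} is either the lattice $\ZZ^D$, with $D\ge1$ fixed, or the infinite rooted binary tree. A \textit{$(d,\kappa)$-circuit} has $n$ qubits, at most $\kappa$ per site, which start in $\ket{0}$. It applies $d$ layers of one- and two-qubit Clifford gates on equal or neighboring sites. The positions of the gates are fixed, and each gate is chosen by at most $\kappa$ input bits. A fixed set of $m$ qubits is measured in the computational basis, and the others are discarded. The circuit \textit{defines} the task in which $A(\x)$ is the set of outcomes of nonzero probability. At noise rate $0<p\le3/4$, the channel
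\begin{equation}\label{eq:noise}
\rho\mapsto(1-p)\rho+\tfrac p3(X\rho X+Y\rho Y+Z\rho Z)
\end{equation}
acts on each qubit at the start and after every layer, including the last.

A classical network has \textit{light cone $L$} if each output bit is a function of at most $L$ fixed input bits and of a shared random seed. We put no geometric restriction on the network. Connectivity $B$ and depth $\Delta$ give $L\le B^\Delta$. Conversely, if a neuron may compute any real function of two arguments, then depth $\log_2L+O(1)$ realizes any network of light cone $L$, because $L$ bits can be packed into one number. We comment on Boolean gates separately.

\textit{Separations below the threshold.---}The relevant length scale is
\begin{equation}\label{eq:Lambda}
\Lambda(L)=\begin{cases}L^{1/D}(\log L)^{2-1/D}&\text{on }\ZZ^D,\\ \log L&\text{on the binary tree.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:sep}
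For each architecture there are constants $c,C>0$ with the following property. For all integers $L,T\ge C$, there is a task defined by a $(5,C)$-circuit with $n\le CTL\log L$ qubits, in which each input bit controls at most two gates, such that:

(i) every classical network of light cone $L$ has $\LL_P\ge1-e^{-cT}$;

(ii) the defining circuit, run at noise rate $p$, outputs a correct label with probability at least $e^{-Cp\Lambda(L)T}$ on every input.
\end{theorem}

\begin{proof}
The full argument is in Sec.~I of the Supplementary Materials. The circuit consists of $T$ modules. Each module teleports a qubit around a closed loop that visits one leaf in each of $K$ routing trees. Input bits select the leaves, and further input bits choose a rotation at each leaf. (On the line, the loop simply visits all leaves.) A label is correct if it satisfies one parity constraint per loop, and all other output bits are free. We lay out the trees so that a loop has length $O(\Lambda(L))$, which gives (ii). For (i), we show that the classical outputs on most loops can see only $O(\sqrt K)$ of the selected leaves that we keep, except with probability $e^{-\Omega(T)}$. The rank bound of Ref.~\cite{OH} then costs the network a constant factor for each of these loops.
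\end{proof}

For $p\le c/(2C\Lambda(L))$, the quantum success probability exceeds the classical one by a factor
\begin{equation}
e^{cT/2}=\exp\big(\Omega(n/(L\log L))\big).
\end{equation}
For $p=o(1/\Lambda(L))$ the separation is super-polynomial. As in Ref.~\cite{Zhang}, both probabilities can be small when $T$ is large. Taking $T$ to be a large constant gives a bounded-error separation instead. For example, on a binary tree with noise rate a small multiple of $1/\log n$, the quantum circuit is correct with probability $0.99$, while a network needs light cone $\Omega(n/\log n)$ to be correct with probability $0.01$. The teleported qubit is never encoded. Its tolerance to noise comes from the short route, much as in bucket-brigade quantum memories~\cite{GLM}.

\textit{Absence of advantage above the threshold.---}We next show that no choice of Clifford-defined task does substantially better.

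\begin{theorem}\label{thm:nogo}
Fix an architecture and constants $d,\kappa$. For every task defined by a $(d,\kappa)$-circuit and every $0<p\le3/4$, there is a classical network of light cone
\begin{equation}\label{eq:cone}
L=\begin{cases}O(p^{-D})&\text{on }\ZZ^D,\\ 2^{O(1/p)}&\text{on the binary tree,}\end{cases}
\end{equation}
whose success probability on every input is at least that of any quantum circuit with noise rate $p$. The latter circuit may have arbitrary gates, depth, and connectivity. The success probability of the network is also at least $3^{-pm}$.
\end{theorem}

\begin{proof}
Details are in Sec.~II of the Supplementary Materials. The set $A(\x)$ is cut out by a linear space of parity constraints, and the success probability of any model equals its average bias toward these constraints. Readout noise limits the bias of a constraint of weight $k$ to $(1-4p/3)^k$. The classical network picks a random partition of the architecture into blocks of diameter $O(1/p)$. It simulates the circuit obtained by measuring, in random Pauli bases, the qubits that enter and leave each gate between two blocks. This removes all entanglement between blocks. Each such measurement multiplies a bias by $1$ or by $1/3$, and we show that the bias of a constraint of weight $k$ remains at least $3^{-pk}\ge(1-4p/3)^k$.
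\end{proof}

At constant $p$ the light cone is constant. Thus, on these architectures, replacing random guessing by a constant-depth network improves Eq.~\eqref{eq:old} to $P_{\rm noisy}\le P_{\rm classical}$. This applies in particular to the task $R^*$ of Ref.~\cite{Zhang}. On a lattice, our network can be built from bounded fan-in Boolean gates in depth $O(\log^2(2/p))$. Hence against Boolean circuits of logarithmic depth, the advantage is already gone at a noise rate $2^{-\Omega(\sqrt{\log n})}$, far below $1/\sqrt{\log n}$. There is no conflict with the fault-tolerant separations of Refs.~\cite{BGKT,CCK,CKP}, since our network does not sample from the noisy output distribution.

The last assertion of Theorem~\ref{thm:nogo} also concerns noiseless circuits. It shows that light cone $L$ always suffices for success probability $\exp(-O(n/L^{1/D}))$ on $\ZZ^D$. On the line, the exponent $n/(L\log L)$ in Theorem~\ref{thm:sep}(i) is therefore optimal up to the factor $\log L$.

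To combine the two theorems, fix $d\ge5$ and $\kappa\ge C$. Let $p^*(L)$ be the supremum of the noise rates at which, on some task defined by a $(d,\kappa)$-circuit, some noisy quantum circuit has smaller loss than every network of light cone $L$.

\begin{corollary}\label{cor}
As $L\to\infty$, the threshold on $\ZZ^D$ satisfies
\begin{equation}
\Omega\!\left(\frac{L^{-1/D}}{(\log L)^{2-1/D}}\right)\le p^*(L)\le O\big(L^{-1/D}\big),
\end{equation}
and on the binary tree $p^*(L)=\Theta(1/\log L)$. The same bounds hold when $\LL_P$ is replaced by the Kullback-Leibler loss.
\end{corollary}

The proof is in Sec.~III of the Supplementary Materials. Consider, for instance, networks of arbitrary two-input neurons and depth $\epsilon\log_2n$, with $0<\epsilon<1$. The threshold is then $n^{-\epsilon+o(1)}$ on the line, $n^{-\epsilon/2+o(1)}$ on the plane, and $\Theta(1/\log n)$ on the tree.

\textit{Outlook.---}A polylogarithmic gap remains on lattices, and we do not know which bound should move. For $D\ge2$ we have located the threshold but not the optimal size of the separation below it. A more substantial question concerns expander architectures, which cannot be split into small blocks by cutting few edges. Theorem~\ref{thm:sep} shows that bounded-degree connectivity allows a threshold $\Omega(1/\log L)$, but Theorem~\ref{thm:nogo} gives no upper bound there. Whether the polynomial advantage permitted by Eq.~\eqref{eq:old} occurs on such graphs, at one constant noise rate and against networks of every constant depth, is left open. Finally, our results concern representation power and are asymptotic. The constant $c$ from our proof is very small, and an experiment would need a sharper analysis of small modules.

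\begin{thebibliography}{99}
\bibitem{Biamonte} J. Biamonte, P. Wittek, N. Pancotti, P. Rebentrost, N. Wiebe, and S. Lloyd, Quantum machine learning, Nature \textbf{549}, 195 (2017).
\bibitem{Preskill} J. Preskill, Quantum computing in the NISQ era and beyond, Quantum \textbf{2}, 79 (2018).
\bibitem{Zhang} Z. Zhang, W. Gong, W. Li, and D.-L. Deng, Quantum-classical separations in shallow-circuit-based learning with and without noises, arXiv:2405.00770.
\bibitem{BGK} S. Bravyi, D. Gosset, and R. K\"onig, Quantum advantage with shallow circuits, Science \textbf{362}, 308 (2018).
\bibitem{LeGall} F. Le Gall, Average-case quantum advantage with shallow circuits, in \textit{Proc. CCC} (2019).
\bibitem{Coudron} M. Coudron, J. Stark, and T. Vidick, Trading locality for time: certifiable randomness from low-depth circuits, Commun. Math. Phys. \textbf{382}, 49 (2021).
\bibitem{Watts} A. Bene Watts, R. Kothari, L. Schaeffer, and A. Tal, Exponential separation between shallow quantum circuits and unbounded fan-in shallow classical circuits, arXiv:1906.08890.
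\bibitem{BGKT} S. Bravyi, D. Gosset, R. K\"onig, and M. Tomamichel, Quantum advantage with noisy shallow circuits in 3D, arXiv:1904.01502.
\bibitem{CCK} L. Caha, X. Coiteux-Roy, and R. K\"onig, A colossal advantage: 3D-local noisy shallow quantum circuits defeat unbounded fan-in classical circuits, arXiv:2312.09209.
\bibitem{CKP} L. Caha, R. K\"onig, and L. Paletta, Unconditional quantum advantage with noisy planar architectures, arXiv:2609.40050.
\bibitem{KT} R. K\"onig and M. Tomamichel, Parallel classical simulation of noisy shallow circuits: no quantum advantage in 1D, arXiv:2609.39448.
\bibitem{OH} M. de Oliveira and M.-H. Hsieh, Shallow quantum circuits beat prime modular circuits, arXiv:2612.06204.
\bibitem{CC} L. Caha and X. Coiteux-Roy, Unconditional quantum advantage at the Razborov--Smolensky frontier, arXiv:2612.15452.
\bibitem{GLM} V. Giovannetti, S. Lloyd, and L. Maccone, Quantum random access memory, Phys. Rev. Lett. \textbf{100}, 160501 (2008).
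\bibitem{Smolensky} R. Smolensky, Algebraic methods in the theory of lower bounds for Boolean circuit complexity, in \textit{Proc. STOC} (1987).
\bibitem{ET} P. Erd\H{o}s and P. Tetali, Representations of integers as the sum of $k$ terms, Random Struct. Algorithms \textbf{1}, 245 (1990).
\bibitem{MR} C. Mead and M. Rem, Cost and performance of VLSI computing structures, IEEE J. Solid-State Circuits \textbf{14}, 455 (1979).
\bibitem{HM} D. S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM \textbf{32}, 130 (1985).
\bibitem{Peng} T. Peng, A. W. Harrow, M. Ozols, and X. Wu, Simulating large quantum circuits on a small quantum computer, Phys. Rev. Lett. \textbf{125}, 150504 (2020).
\bibitem{Lowe} A. Lowe \textit{et al.}, Fast quantum circuit cutting with randomized measurements, Quantum \textbf{7}, 934 (2023).
\bibitem{Mulmuley} K. Mulmuley, A fast parallel algorithm to compute the rank of a matrix over an arbitrary field, Combinatorica \textbf{7}, 101 (1987).
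\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\begin{center}
{\large\bf Supplementary Materials for:\\ Near-Optimal Noise Thresholds for Clifford-Defined Learning Tasks on Lattices and Binary Trees}
\end{center}

Section~I constructs the steered circuits and proves Theorem~\ref{thm:sep}. Section~II gives the classical simulation behind Theorem~\ref{thm:nogo}. Section~III derives the thresholds and treats the Kullback-Leibler loss. Implied constants may depend on $D$, $d$, and $\kappa$.

\section{Proof of Theorem 1}

\subsection{Steered teleportation loops}

Write $\FF_4=\{0,1,\omega,\omega^2\}$, with $\omega^2=\omega+1$, and let $\Tr(a)=a+a^2$. The map $\Tr$ is additive, and $\Tr(a)=1$ exactly when $a\in\{\omega,\omega^2\}$. Label the Pauli operators by $P(0)=I$, $P(1)=X$, $P(\omega)=Y$, and $P(\omega^2)=Z$. We use the two Clifford gates
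\begin{equation}
J=\tfrac12\big(I-i(X+Y+Z)\big),\qquad \tau=\tfrac1{\sqrt2}(Y-Z).
\end{equation}
Conjugation by $J$ permutes $X,Y,Z$ cyclically, and $\tau$ anticommutes with $X+Y+Z$. Writing $\propto$ for equality up to a phase, we have
\begin{equation}\label{eq:rel}
P(a)P(b)\propto P(a+b),\qquad JP(a)J^{-1}=P(\omega a),\qquad J^3\propto I,\qquad \tau J=J^{-1}\tau .
\end{equation}

A \textit{module} is a finite rooted tree in which the root has one child and every other vertex has at most two. Each vertex with two children is declared to be a \textit{fork} or a \textit{switch}. A switch holds one input bit, which selects one of its children. A leaf holds two input bits $(u,v)$, which we read as $z=u+2v\in\ZZ_3$.

Each edge carries two \textit{wires}, one directed away from the root and one toward it. A wire is a pair of qubits, one at each end of the edge, in the state $\ket{\Phi}=(\ket{00}+\ket{11})/\sqrt2$. A vertex \textit{joins} an incoming wire to an outgoing wire through a gate $G$ as follows. It applies $G$ to its qubit of the incoming wire, and measures its two qubits in the basis $\{(P(y)\otimes I)\ket{\Phi}:y\in\FF_4\}$. The two bits that encode $y$ are outputs of the circuit. The joins are listed below, with $G=I$ unless another gate is named.
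\begin{itemize}
\item The root joins the wire from its child to the wire toward its child, through $\tau$.
\item A leaf joins the wire from its parent to the wire toward its parent, through $J^z$.
\item Any other vertex with one child joins parent to child, and child to parent.
\item A fork joins parent to first child, first child to second child, and second child to parent.
\item A switch acts as a vertex whose only child is the selected one. It discards its two qubits on the edge to the other child.
\end{itemize}
A switch is implemented by two SWAP gates controlled by its input bit, so the measured qubits do not depend on the input. The circuit has depth five: two layers prepare the wires, one applies the SWAP gates and the gates $G$, and two rotate the Bell basis to the computational basis. Each vertex holds at most six qubits.

Call a vertex, and each of its joins, \textit{active} if the path to it from the root takes the selected child at every switch. The active joins form one closed loop, namely the tour around the subtree of active vertices. Every other wire belongs to an open chain. Such a chain starts at a discarded qubit of a switch, tours part of the subtree of the unselected child, and ends at the other discarded qubit of that switch.

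Number the active joins $1,\dots,\ell$ along the loop, starting at the root, and let $y_1,\dots,y_\ell$ be their outcomes. Let $s_t\in\ZZ_3$ be the sum of the values $z$ at the leaves among the first $t$ joins, and let $s=s_\ell$. The following condition is the binary board game of Ref.~\cite{OH}, played on the loop. The trace formula in its proof is the standard one for a teleportation ring~\cite{CCK}.

\begin{lemma}\label{lem:valid}
An output of a module has nonzero probability if and only if
\begin{equation}\label{eq:valid}
\sum_{t=1}^{\ell}\Tr\big(\omega^{\,s_t-(s-s_t)}\,y_t\big)=1 .
\end{equation}
In particular, the outcomes of inactive joins are unconstrained.
\end{lemma}

\begin{proof}
The loop and the chains involve disjoint sets of wires, so their outcomes are independent. A join with outcome $y$ teleports a qubit and applies $\frac12P(y)G$ to it. An open chain with $k$ joins therefore leaves its two ends in $2^{-k}$ times a unit vector, and each of its outcomes has probability $4^{-k}$.

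The amplitude of the loop is $2^{-\ell}\tr U$, where $U=P(y_\ell)G_\ell\cdots P(y_2)G_2\,P(y_1)\tau$ and each $G_t$ is a power of $J$. Moving the Pauli operators to the left with Eq.~\eqref{eq:rel} gives
\begin{equation}
U\propto P(\eta)J^s\tau,\qquad \eta=\sum_t\omega^{s-s_t}y_t .
\end{equation}
Since $J^{-s}\tau J^s=J^{-2s}\tau\propto J^s\tau$, cyclicity of the trace gives $\tr U\propto\tr\big(P(\omega^s\eta)\tau\big)$. This is nonzero exactly when $P(\omega^s\eta)\in\{Y,Z\}$, that is, when $\Tr(\omega^s\eta)=1$. Finally, $2s-s_t=s_t-(s-s_t)$ in $\ZZ_3$.
\end{proof}

\subsection{The rank bound}

The next lemma is a version of the rank bound of de Oliveira and Hsieh~\cite{OH}, which builds on Smolensky's method~\cite{Smolensky}. We include a proof of the form we need.

Let $\z$ consist of $T'$ blocks, where block $r$ lies in $\ZZ_3^{k_r}$. For $0\le j\le k_r$, let $\bm u_{r,j}$ be the vector that equals $+1$ in the first $j$ positions of block $r$, $-1$ in the other positions of that block, and $0$ in all other blocks.

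\begin{lemma}\label{lem:rank}
There is an absolute constant $\alpha>0$ with the following property. Let $h\ge1$, and let $k_r\ge81h^2$ for all $r$. Suppose that each $F_r(\z)$ is a sum of terms $\omega^{\pm\bm u_{r,j}\cdot\z}f(\z)$, where each $f$ is an $\FF_4$-valued function of at most $h$ coordinates, taken from any blocks. Then, for uniformly random $\z$,
\begin{equation}
\Pr[F_1(\z)=\dots=F_{T'}(\z)=1]\le(1-\alpha)^{T'} .
\end{equation}
\end{lemma}

\begin{proof}
Since $3$ is invertible in $\FF_4$, the characters $\chi_{\bm a}(\z)=\omega^{\bm a\cdot\z}$ form a basis of the $\FF_4$-valued functions of $\z$. Let $\wt$ count nonzero entries. Expanding each $f$ shows that $F_r$ is a linear combination of characters $\chi_{\pm\bm u_{r,j}+\bm e}$ with $\wt(\bm e)\le h$.

Consider block $r$ of a vector $\bm a$, with $k=k_r$ entries regarded as integers in $\{-1,0,1\}$. Let $\nu$ be the number of nonzero entries, and let $\sigma_j$ be the sum of the first $j$ entries. Call the block \textit{reducible} if
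\begin{equation}
\nu\ge\tfrac23k+3\sqrt k\qquad\text{and}\qquad\max_j|\sigma_j|<2\sqrt k .
\end{equation}
Block $r$ of $\bm a\pm\bm u_{r,j}$ has exactly $\big(\nu\pm(\sigma_k-2\sigma_j)\big)/2$ zeros modulo $3$. If the block is reducible, then for every $j$ and both signs,
\begin{equation}
\wt(\bm a)-\wt(\bm a\pm\bm u_{r,j})\ge\tfrac32\Big(\nu-\tfrac23k-\max_i|\sigma_i|\Big)>\tfrac32\sqrt k>h .
\end{equation}
Let $S$ be the set on which all $F_r$ equal $1$. On $S$ we have $\chi_{\bm a}=\chi_{\bm a}F_r$, and if block $r$ is reducible, the right side is a combination of characters of smaller weight than $\bm a$. By induction on the weight, the characters with no reducible block span all functions on $S$. There are therefore at least $|S|$ such characters.

It remains to count them. For a uniformly random block, $\nu$ is binomial with parameters $k$ and $2/3$. The probability that $\nu\ge\frac23k+3\sqrt k$ is positive for every $k\ge81$, and it has a positive limit by the central limit theorem. It is thus at least some absolute constant $\alpha_0>0$. Given the positions of the nonzero entries, Kolmogorov's inequality gives $\Pr[\max_j|\sigma_j|\ge2\sqrt k]\le1/4$. So each block is reducible with probability at least $\alpha=3\alpha_0/4$, independently of the others, and at most a fraction $(1-\alpha)^{T'}$ of the characters have no reducible block.
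\end{proof}

\subsection{What a classical network can see}

A \textit{selector} is a subtree with $N$ leaves, of one of two types. In the first type, every branching vertex is a switch and every leaf lies below exactly $\log_2N$ switches. In the second type, which we use only on the line, every branching vertex is a fork. Our modules consist of $K$ selectors attached to a \textit{backbone} that contains the root and has no switches and no leaves.

\begin{proposition}\label{prop}
Let $h\ge1$ be an integer and let $K=162h^2$. Suppose that the loop of the module always has at most $M$ joins, and that
\begin{equation}\label{eq:cond}
4(h+1)\,e^{h+2}\,M\,\frac{(2L/N)^h}{h!}\le1 .
\end{equation}
Then, on uniformly random inputs, a network of light cone $L$ produces a possible output of $T$ copies of the module with probability at most $2e^{-T/4}+(1-\alpha)^{T/2}$.
\end{proposition}

\begin{proof}
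By averaging, we may fix the seed of the network. We \textit{mark} one leaf in each selector. In the first type it is the leaf selected by the switch bits. In the second type we choose it uniformly at random, for the analysis only. In both cases the marks are uniform, independent of each other, and independent of the input bits at the leaves. A join in the backbone is always active. Whether a join in a selector is active depends only on the mark of that selector.

\textit{Step 1: few outputs see many marked leaves.} For a join $j$, let $\Gamma_j$ be the set of leaves that hold an input bit read by one of its two output bits. Then $|\Gamma_j|\le2L$. An \textit{overload} is specified by a join $j$ and a set of $h$ selectors that do not contain $j$. It occurs if $j$ is active and the marked leaves of these $h$ selectors all lie in $\Gamma_j$. Its probability is $\Pr[j\text{ active}]\prod_{\Sigma}(|\Gamma_j\cap\Sigma|/N)$, where $\Sigma$ runs over the $h$ selectors. Summing over sets of selectors and then over $j$, the expected number $\mu$ of overloads that occur satisfies
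\begin{equation}
\mu\le\sum_j\Pr[j\text{ active}]\,\frac{(|\Gamma_j|/N)^h}{h!}\le TM\,\frac{(2L/N)^h}{h!}.
\end{equation}
An overload involves at most $h+1$ modules and depends only on the marks in them. Overloads that involve pairwise disjoint sets of modules are therefore independent. As in the disjointness lemma of Ref.~\cite{ET}, a union bound shows that $q$ such overloads occur together with probability at most $\mu^q/q!\le(e\mu/q)^q$. Take $q=\lceil T/(4(h+1))\rceil$. By Eq.~\eqref{eq:cond}, $e\mu/q\le e^{-(h+1)}$, so this probability is at most $e^{-T/4}$.

Outside this event, choose by a fixed rule a maximal family of occurring overloads with pairwise disjoint sets of modules, and drop every module that they involve. This drops at most $(q-1)(h+1)<T/4$ modules. By maximality, no overload occurs among the remaining modules. Hence, for every active join $j$ of a remaining module, $\Gamma_j$ contains at most $h$ marked leaves of remaining modules: at most one from the selector containing $j$, and at most $h-1$ from the others.

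\textit{Step 2: uniform variables in $\ZZ_3$.} Call a marked leaf \textit{live} if its input bits are not $(1,1)$. Each marked leaf is live with probability $3/4$, independently. The value $z$ of a live leaf is uniform in $\ZZ_3$ and determines its two bits. By Chebyshev's inequality, a module has fewer than $K/2$ live leaves with probability at most $3/K\le1/54$. The probability that at least $T/4$ modules do so is at most $2^T54^{-T/4}\le e^{-T/4}$. Outside this event, we drop these modules too, and keep $T'\ge T/2$ modules.

\textit{Step 3: applying the rank bound.} Condition on the marks, on which marked leaves are live, and on all input bits except those at the live leaves of the kept modules. The remaining variables $\z$ are uniform and independent in $\ZZ_3$. They form one block of length $k_r\ge K/2=81h^2$ for each kept module $r$, which we order along its loop.

For the $t$th active join of module $r$, the exponent $s_t-(s-s_t)$ in Eq.~\eqref{eq:valid} equals $\bm u_{r,j}\cdot\z+\gamma$. Here $j$ is the number of live leaves among the first $t$ joins, and $\gamma$ is a constant. The corresponding term is
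\begin{equation}
\omega^{\bm u_{r,j}\cdot\z}\,(\omega^{\gamma}y_t)+\omega^{-\bm u_{r,j}\cdot\z}\,(\omega^{\gamma}y_t)^2 .
\end{equation}
By Step 1, the network's value of $y_t$ depends on at most $h$ coordinates of $\z$. So the left side of Eq.~\eqref{eq:valid} has the form required in Lemma~\ref{lem:rank}, and all kept modules are answered correctly with probability at most $(1-\alpha)^{T/2}$. Adding the two exceptional events proves the claim.
\end{proof}

\subsection{Layouts and parameters}

We now place the vertices of a module on the architecture, with $O(1)$ vertices per site and with adjacent vertices on equal or neighboring sites. Throughout, $L$ is larger than a suitable constant.

\textit{Binary tree.} Take $h=1$, so that $K=162$. Each selector is a complete binary tree of switches, and the backbone is a fixed tree of forks below the root. The module is itself a subtree of the architecture. It has $O(N)$ vertices, and $M=O(\log N)$. Condition~\eqref{eq:cond} reads $N\ge16e^3ML$, which holds for a power of two $N=\Theta(L\log L)$. Thus $M=O(\log L)$.

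\textit{Lattices with $D\ge2$.} Let $N=2^{Dg}$ for an integer $g\ge1$. Each selector is an H-tree~\cite{MR} in the cube $[0,2^{g+1}]^D$, grown from the center in steps $(k,a)$. Here $k=g,g-1,\dots,1$, and $a=1,\dots,D$ for each $k$. In step $(k,a)$, every current endpoint becomes a switch, and two straight paths of length $2^{k-1}$ leave it in opposite directions along axis $a$. After the last step there are $N$ leaves, each at distance $D(2^g-1)\le DN^{1/D}$ from the center along the tree.

To check the number of vertices per site, note that at the start of stage $k$ the endpoints are the points whose coordinates are all odd multiples of $2^k$. Two switches of step $(k,a)$ on the same line along axis $a$ are at least $2^{k+1}$ apart, so their paths do not meet. Moreover, on a path of step $(k,a)$, every coordinate other than the $a$th is an odd multiple of $2^{k-1}$ or of $2^k$. Since $D\ge2$, a site lies on paths of at most two steps for each $a$. So a site receives at most $2D$ vertices, and the selector has $O(N)$ vertices in total.

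We put $K$ disjoint cubes in a row and let the backbone be a path through their centers, with forks where the selectors branch off. The module has $O(KN)$ vertices, and $M=O(KN^{1/D})$.

\textit{The line.} Each selector is a comb on $N$ consecutive sites, with one leaf per site and forks at its branching vertices. The $K$ combs lie side by side, and the backbone runs along them. Again there are $O(KN)$ vertices and $M=O(KN^{1/D})$, now with $D=1$.

For every $D\ge1$, take $h=\lceil2\log_2L\rceil$, and let $N$ be the least power of $2^D$ with $N\ge30L/h$. Using $h!\ge(h/e)^h$, we obtain
\begin{equation}
e^h\,\frac{(2L/N)^h}{h!}\le\Big(\frac{2e^2L}{Nh}\Big)^h\le2^{-h}\le L^{-2}.
\end{equation}
Since $(h+1)M=O(L\log^2L)$, condition~\eqref{eq:cond} holds for large $L$. With these choices, $KN=O(L\log L)$ and
\begin{equation}
M=O\big(h^2(L/h)^{1/D}\big)=O\big(L^{1/D}(\log L)^{2-1/D}\big).
\end{equation}

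\subsection{Completing the proof}

On every architecture, the module has $O(L\log L)$ qubits and $M=O(\Lambda(L))$. Let the task be defined by $T$ copies of the module, placed on disjoint sets of sites. Proposition~\ref{prop} bounds the classical success probability by $2e^{-T/4}+(1-\alpha)^{T/2}$. This is at most $e^{-cT}$, for a constant $c>0$, once $T$ exceeds a constant. That proves (i).

For (ii), fix an input, and view each channel~\eqref{eq:noise} as applying a nontrivial Pauli operator with probability $p$. Every active vertex has an active join, so the active vertices hold at most $6MT$ qubits. Each qubit meets six noise channels. With probability at least
\begin{equation}
(1-p)^{36MT}\ge e^{-72pMT}\qquad(p\le3/4),
\end{equation}
no fault occurs at an active vertex. All faults then act on wires of open chains, and the outcomes on the loops have their ideal distribution. By Lemma~\ref{lem:valid} the output is correct, whatever the other outcomes are. Choosing $C$ large enough completes the proof of Theorem~\ref{thm:sep}. \hfill$\square$

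\section{Proof of Theorem 2}

\subsection{Success probability as an average bias}

Fix an input $\x$. For $\w\in\FF_2^m$, let $Z^{\w}$ be the product of the operators $Z$ on the measured qubits in the support of $\w$, and let $|\w|$ be the size of this support. The final state of the ideal circuit is a stabilizer state, so its expectation value $\varepsilon(\w)=\langle Z^{\w}\rangle$ lies in $\{0,\pm1\}$. The set $W=\{\w:\varepsilon(\w)\ne0\}$ is a subspace, and $\varepsilon$ is a character on it. The ideal probability of $\y$ is $2^{-m}\sum_{\w\in W}\varepsilon(\w)(-1)^{\w\cdot\y}$, and this character sum equals $|W|$ or $0$. Hence the ideal output is uniform on $A(\x)$, and for a random label $\y$ with any distribution,
\begin{equation}\label{eq:fourier}
\Pr[\y\in A(\x)]=\frac1{|W|}\sum_{\w\in W}\beta(\w),\qquad \beta(\w)=\varepsilon(\w)\,\mathbb E\big[(-1)^{\w\cdot\y}\big].
\end{equation}
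In any quantum circuit with noise rate $p$, the last noise channels flip the output bits independently, each with probability $2p/3$. This multiplies $\mathbb E[(-1)^{\w\cdot\y}]$ by $(1-4p/3)^{|\w|}$, so
\begin{equation}\label{eq:noisybias}
\beta_{\rm noisy}(\w)\le(1-4p/3)^{|\w|}.
\end{equation}
It therefore suffices to find one network that, for every input, achieves
\begin{equation}\label{eq:goal}
\beta_{\rm classical}(\w)\ge3^{-p|\w|}\qquad\text{for all }\w\in W.
\end{equation}
Indeed, $3^{-p}\ge e^{-4p/3}\ge1-4p/3\ge0$, so Eq.~\eqref{eq:goal} dominates Eq.~\eqref{eq:noisybias} term by term. It also gives success probability at least $3^{-pm}$.

\subsection{The cut circuit}

We combine randomly shifted partitions~\cite{HM} with the measure-and-prepare channels used in circuit cutting~\cite{Peng,Lowe}. Circuit cutting reconstructs the ideal expectation values from signed combinations of such channels. Here we simply keep the damage that the channels cause and compare it with the noise.

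Let $b=\lceil2^{d+2}/p\rceil$, and choose a shift $\theta$ uniformly in $\{0,\dots,b-1\}$. On $\ZZ^D$, cut each edge along which a coordinate changes from $i$ to $i+1$ with $i\equiv\theta\pmod b$. On the tree, cut each edge between depths $i$ and $i+1$ with $i\equiv\theta\pmod b$. In both cases each edge is cut with probability $1/b$, and the resulting blocks have diameter $O(b)$. A gate is \textit{cut} if its two qubits lie in different blocks.

The \textit{cut circuit} is the ideal circuit with four extra measurements around each cut gate: both of its qubits are measured just before it and again just after it. Each measurement is projective, in an independent and uniformly random basis among $X$, $Y$, and $Z$. Averaged over the basis and the outcome, it is the self-adjoint channel
\begin{equation}\label{eq:third}
I\mapsto I,\qquad X\mapsto X/3,\qquad Y\mapsto Y/3,\qquad Z\mapsto Z/3 .
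\end{equation}

\begin{lemma}\label{lem:bias}
The output of the cut circuit satisfies Eq.~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
Propagate $Z^{\w}$ backward through the circuit. Clifford gates map Pauli operators to Pauli operators, and the channels~\eqref{eq:third} only rescale them. So the sequence of Pauli operators is the same as in the ideal circuit, and does not depend on $\theta$. For a fixed shift we get
\begin{equation}\label{eq:rescale}
\mathbb E\big[(-1)^{\w\cdot\y}\,\big|\,\theta\big]=3^{-k_\theta}\,\varepsilon(\w),
\end{equation}
where $k_\theta$ counts the extra measurements at which the propagated operator is not the identity. Going backward through a layer at most doubles its weight. It therefore meets at most $(1+2+\dots+2^{d-1})|\w|\le2^d|\w|$ gates. Each of them is cut with probability at most $1/b$, and then contributes at most four to $k_\theta$. Thus $\mathbb E[k_\theta]\le2^{d+2}|\w|/b\le p|\w|$. For $\w\in W$, Jensen's inequality gives $\beta(\w)=\mathbb E[3^{-k_\theta}]\ge3^{-p|\w|}$.
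\end{proof}

\begin{lemma}\label{lem:local}
The output of the cut circuit can be sampled exactly by a network in which each output bit depends only on the seed and on the input bits that control gates within distance $O(b)$ of its qubit.
\end{lemma}

\begin{proof}
The seed contains $\theta$, the measurement bases, and independent randomness for each block and each cut gate in each layer. We sample the outcomes of the extra measurements layer by layer. We maintain the invariant that, given the outcomes so far, the state is a product of pure states of the blocks, and we store a description of each factor. This holds initially.

To process a layer, each block first samples the outcomes of the measurements that precede its cut gates. The state is a product, so the blocks can do this independently. Every qubit entering a cut gate is now in a known Pauli eigenstate, unentangled with all other qubits. Next, each block applies its uncut gates. Finally, for each cut gate, the two known eigenstates and the gate itself determine the joint distribution of the two measurements that follow it. We sample these outcomes with the randomness of that gate. Both qubits end in known eigenstates, which restores the invariant.

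Given the seed, the state of a block after a layer is thus a function of the previous states of that block and its neighbors, and of the input bits that control gates touching it. After $d$ layers, each block samples its own output bits with fresh randomness. They depend only on gates touching blocks within $d$ steps of it. For every value of $\theta$, these gates lie within distance $O(b)$ of the output qubit.
\end{proof}

A ball of radius $O(b)$ has $O(b^D)$ sites in $\ZZ^D$ and $2^{O(b)}$ sites in the tree. Each site meets at most $\kappa d$ gates, and each gate reads at most $\kappa$ input bits. Since $b=O(1/p)$, the network of Lemma~\ref{lem:local} has the light cone stated in Eq.~\eqref{eq:cone}. Together with Lemma~\ref{lem:bias} and Eqs.~\eqref{eq:fourier} and~\eqref{eq:noisybias}, this proves Theorem~\ref{thm:nogo}. \hfill$\square$

For the Boolean implementation on a lattice, store the state of each block by signed stabilizer generators. A layer of gates, or a simultaneous Pauli measurement of some qubits, requires a constant number of rounds of linear algebra over $\FF_2$ and of multiplication of Pauli operators, on instances of size $\mathrm{poly}(b)$. These operations have bounded fan-in circuits of depth $O(\log^2b)$~\cite{Mulmuley}. Running all $b$ shifts in parallel and selecting one adds depth $O(\log b)$. The total depth is $O(\log^2(2/p))$.

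\section{Noise Thresholds and the Kullback-Leibler Loss}

We now prove Corollary~\ref{cor}, starting with the loss $\LL_P$. At the rate $p=c/(2C\Lambda(L))$, Theorem~\ref{thm:sep} gives a task with quantum success probability at least $e^{-cT/2}$ and classical success probability at most $e^{-cT}$. Hence $p^*(L)=\Omega(1/\Lambda(L))$. Conversely, suppose that $p$ exceeds a sufficiently large multiple of $L^{-1/D}$ on $\ZZ^D$, or of $1/\log L$ on the tree. Then the network of Theorem~\ref{thm:nogo} has light cone at most $L$, and no noisy quantum circuit has smaller loss.

The Kullback-Leibler loss of Ref.~\cite{Zhang} compares the ideal output, which is uniform on $A(\x)$, with the output distribution $\pi_{\x}$ of a model:
\begin{equation}\label{eq:KL}
\LL_{KL}=\mathbb E_{\x}\Bigg[-\frac1{|A(\x)|}\sum_{\y\in A(\x)}\ln\big(|A(\x)|\,\pi_{\x}(\y)\big)\Bigg]\ \ge\ \mathbb E_{\x}\big[-\ln\pi_{\x}(A(\x))\big].
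\end{equation}
The inequality is Jensen's, and it is an equality when each $\pi_{\x}$ is constant on $A(\x)$. Equality holds for the cut circuit and for the noisy defining circuit. Indeed, both only rescale the ideal Pauli expectation values, as in Eq.~\eqref{eq:rescale}. The Fourier coefficients of $\pi_{\x}$ then vanish outside $W$, and every $\w\in W$ has constant parity on $A(\x)$.

Above the threshold, the network of Theorem~\ref{thm:nogo} has the larger value of $\pi_{\x}(A(\x))$ on every input and attains equality in Eq.~\eqref{eq:KL}. Its loss $\LL_{KL}$ is therefore at most that of any noisy quantum circuit. Below the threshold, consider the task of Theorem~\ref{thm:sep}. Part (ii) and equality in Eq.~\eqref{eq:KL} bound the quantum loss, while part (i) and a second use of Jensen's inequality bound the classical loss:
\begin{equation}
\LL_{KL}^{\rm noisy}\le Cp\Lambda(L)T,\qquad \LL_{KL}^{\rm classical}\ge-\ln\mathbb E_{\x}\big[\pi_{\x}(A(\x))\big]\ge cT .
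\end{equation}
At $p=c/(2C\Lambda(L))$, the quantum loss is at most half the classical one. The same bounds on $p^*(L)$ follow. \hfill$\square$

\end{document}
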